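# A Short Proof of the Switch Structure of Optimal Multicast Scheduling in Cache-Enabled Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Cui and Tao modeled multicast scheduling at a caching base station as an average cost Markov decision process with finite request counters and i.i.d. arrivals. They showed that the optimal policy has a switch structure for uniform channels and a partial switch structure for nonuniform channels. Their proof runs one induction over relative value iteration for each case and then passes to the limit. In this paper, both theorems are derived from a single inequality, obtained by evaluating the Bellman equation at one extremal pair of states. The argument uses no induction, convergence theorem or special order on the states, and it applies to every solution of the Bellman equation. An example shows that the case excluded from the partial switch theorem cannot be included. The argument also applies to every solution of the corresponding equations for a state-independent randomized base policy and for finite-state Markov-modulated arrivals.

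## I. Introduction

One multicast transmission satisfies all pending requests for a content. A base station (BS) choosing what to multicast is therefore a server that empties one of several parallel queues in each slot. Such servers were studied in [1] for symmetric arrivals and in [2] for two queues. In [3], Zhou, Cui and Tao allow any number of contents, general arrivals, and power and fetching costs. Their main result [3, Theorems 1 and 2] says that a content which is optimal to send remains optimal when more requests for it are pending, provided that, for nonuniform channels, its weakest requesting user stays the same.

The proofs of such results known to us follow the inductive method of dynamic programming [4], [5]. In [3], and in its extension to heterogeneous networks [6], monotonicity of the value function is propagated through the relative value iteration algorithm (RVIA). In [7], the authors prove a switch structure for age-of-information scheduling by first treating discounted costs and then letting the discount factor tend to one. The recent work [8] again obtains monotonicity as a limit of RVIA. For the model of [3], this route involves two complications.

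- **Passage to the limit:** The theorems concern a solution of the Bellman equation, whereas the induction concerns approximations to it. A convergence theorem must connect the two. This is a real extra step, since unmodified RVIA can oscillate in this model (Remark 2).

- **Nonuniform channels:** The power cost depends on the state. In [3], this is handled by introducing a second partial order and repeating the analysis.

We avoid both. Among all componentwise ordered pairs of states, we take one on which the value function increases least. The Bellman equation forces its two states to coincide, and both theorems follow. The resulting Lemma 2 replaces Lemmas 2, 3, 5 and 6 of [3]. The entire structural proof is contained in Appendices B and C and cites no other result.

The model and the statements of the structural theorems are due to [3]. So is the observation, also used in [7], that the state after serving a queue does not depend on the length of that queue. Examining an equation at an extremum is the classical maximum principle (see [9, Section 1.5] for Markov chains). Applying it to pairs of points is familiar as doubling of variables [10]. Monotonicity of solutions of Poisson's equation for uncontrolled monotone chains is studied in [11]. Our contribution is the use of the extremal pair to prove the theorems of [3], which we have not seen elsewhere.

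## II. Network Model

We recall the model of [3]. One BS delivers contents $\mathcal M=\{1,\dots,M\}$ to users $\mathcal K=\{1,\dots,K\}$ in discrete time.

### A. Physical Layer and Service Model

The BS multicasts one content $u\in\mathcal M$ per slot. It pays a fetching cost $f(u)\ge0$, which is zero for cached contents. Reaching user $k$ takes power $p(u,k)$, and the users are numbered so that
$$0\le p(u,1)\le\dots\le p(u,K).$$
In the *uniform case*, these powers have a common value $p(u)$. In the *nonuniform case*, they may differ.

### B. Request Model

*1) Nonuniform Case:* The state is a matrix $\mathbf Q$ whose entry $Q_{m,k}\in\{0,\dots,N_{m,k}\}$ counts the pending requests of user $k$ for content $m$. Each $N_{m,k}$ is finite. The arrival matrices $\mathbf A$ have nonnegative integer entries and are i.i.d. over slots. Under action $u$, the next state is $F(\mathbf Q,u,\mathbf A)$, where
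$$F(\mathbf Q,u,\mathbf A)_{m,k}=\min\{\mathbf 1(m\ne u)\,Q_{m,k}+A_{m,k},\ N_{m,k}\}. \tag{1}$$
The weakest requesting user determines the power:
$$p(\mathbf Q,u)=p\big(u,\max\{k: Q_{u,k}>0\}\big).$$
Throughout, $\max\emptyset=0$ and $\min\emptyset=\infty$. The power $p(u,0)$ for a content with no requests is not specified in [3]. It may be zero or any other value in $[0,p(u,1)]$.

*2) Uniform Case:* There is one counter $Q_m\in\{0,\dots,N_m\}$ per content, fed by the total arrivals for that content. We view $\mathbf Q$ as a one-column matrix, so that (1) still applies. The power is $p(\mathbf Q,u)=p(u)$ in every state.

In both cases, $\mathcal Q$ denotes the finite state space, and $\le$ between states is the componentwise order.

## III. Problem Formulation and Optimality Equation

### A. Problem Formulation

Let $d(\mathbf Q)$ be the sum of the entries of $\mathbf Q$. Given weights $w_f,w_p\ge0$, define the service cost and the per-stage cost by
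$$c(\mathbf Q,u)=w_ff(u)+w_p\,p(\mathbf Q,u),\qquad g(\mathbf Q,u)=d(\mathbf Q)+c(\mathbf Q,u).$$
The objective is to minimize
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,[g(\mathbf Q(t),u(t))].$$
Optimality is understood against all policies, including the stationary unichain policies considered in [3].

Two properties can be read off from the definitions.

**(P1)** If $\mathbf X\le\mathbf Y$, then $F(\mathbf X,v,\mathbf A)\le F(\mathbf Y,v,\mathbf A)$ and $c(\mathbf X,v)\le c(\mathbf Y,v)$ for all $v$ and $\mathbf A$.

**(P2)** $F(\mathbf Q,u,\mathbf A)$ does not depend on row $u$ of $\mathbf Q$.

### B. Optimality Equation

For $\theta\in\mathbb R$ and $V:\mathcal Q\to\mathbb R$, the Bellman equation is
$$\theta+V(\mathbf Q)=\min_{u\in\mathcal M}J(\mathbf Q,u),\qquad \mathbf Q\in\mathcal Q, \tag{2}$$
with state-action cost function
$$J(\mathbf Q,u)=d(\mathbf Q)+c(\mathbf Q,u)+\mathbb E\,[V(F(\mathbf Q,u,\mathbf A))]. \tag{3}$$
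Let $\mathcal U(\mathbf Q)$ be the set of minimizers in (2).

**Lemma 1 (Bellman Equation).** *Equation (2) has a solution. For any solution, every stationary policy $\mu$ with $\mu(\mathbf Q)\in\mathcal U(\mathbf Q)$ for all $\mathbf Q$ is optimal.*

*Proof:* This is a textbook result once its hypothesis is checked, which is done in Appendix A. ∎

Lemma 1 serves only to identify minimizers with optimal actions. From now on, $(\theta,V)$ is an arbitrary solution of (2).

The conclusions in [3] are written as $\mu^*(\mathbf Q)=u$. Since ties can occur, what is meant and proved there is $u\in\mathcal U(\mathbf Q)$. We prove this, and we also treat the single-valued optimal policy
$$\mu^*(\mathbf Q)=\min\mathcal U(\mathbf Q).$$

### C. Comparison of Ordered States

**Lemma 2 (Increments of State-Action Cost Function).** *In either case, let $\mathbf X\le\mathbf Y$ be states. Then*
$$J(\mathbf Y,v)-J(\mathbf X,v)\ \ge\ d(\mathbf Y)-d(\mathbf X)\qquad\text{for all }v\in\mathcal M. \tag{4}$$
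*If, in addition, $\mathbf X$ and $\mathbf Y$ agree outside row $u$ and $c(\mathbf X,u)=c(\mathbf Y,u)$, then (4) is an equality for $v=u$, and*
$$u\in\mathcal U(\mathbf X)\ \Longrightarrow\ u\in\mathcal U(\mathbf Y)\subseteq\mathcal U(\mathbf X). \tag{5}$$

*Proof:* Given in Appendix B. ∎

**Remark 1.** Under any action, extra requests cost at least one slot of waiting each. They cost exactly that under an action that clears them at no extra service cost. Hence they cannot make such an action lose ground to any other.

**Remark 2.** Appendix F gives a uniform instance with two contents in which RVIA does not converge. A proof through the limit of RVIA therefore needs an additional hypothesis or a modification of the iteration. Lemma 2 needs neither. It does use the finiteness of $\mathcal Q$, which is part of the model of [3].

## IV. Optimality Properties in Uniform Case

### A. Structure of Optimal Policy

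Write $\mathbf Q=(Q_u,\mathbf Q_{-u})$, where $\mathbf Q_{-u}$ lists the counters of the other contents. The switch curve of content $u$ is
$$s_u(\mathbf Q_{-u})=\min\{q: u\in\mathcal U(q,\mathbf Q_{-u})\}.$$

**Theorem 1 (Switch Structure; [3, Theorem 1]).** *In the uniform case, for every content $u$ and state $\mathbf Q$,*
$$u\in\mathcal U(\mathbf Q)\iff Q_u\ge s_u(\mathbf Q_{-u}).$$
*Moreover, if $\mu^*(\mathbf Q)=u$, then $\mu^*$ selects $u$ at every state obtained from $\mathbf Q$ by increasing $Q_u$.*

*Proof:* Given in Appendix C. ∎

### B. Special Case: Two Contents

**Corollary 1 (Monotone Switch Curves; [3, Lemma 4]).** *In the uniform case with $M=2$, the functions $s_1$ and $s_2$ are non-decreasing.*

*Proof:* Given in Appendix C. ∎

## V. Optimality Properties in Nonuniform Case

Write $\mathbf Q=(Q_{u,k},\mathbf Q_{-u,-k})$, where $\mathbf Q_{-u,-k}$ lists all entries except the $(u,k)$-th. Define
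$$s_{u,k}(\mathbf Q_{-u,-k})=\min\{q: u\in\mathcal U(q,\mathbf Q_{-u,-k})\},\qquad k^\dagger=\max\{i\ne k: Q_{u,i}>0\}.$$

**Theorem 2 (Partial Switch Structure; [3, Theorem 2]).** *In the nonuniform case, for every content $u$, user $k$ and state $\mathbf Q$, we have $u\in\mathcal U(\mathbf Q)$ whenever $Q_{u,k}\ge s_{u,k}(\mathbf Q_{-u,-k})$ and one of the following holds:*

*(a) $k<k^\dagger$;*

*(b) $k>k^\dagger$ and $s_{u,k}(\mathbf Q_{-u,-k})>0$.*

*Moreover, if $\mu^*(\mathbf Q)=u$ and $k\le\max\{i:Q_{u,i}>0\}$, then $\mu^*$ selects $u$ at every state obtained from $\mathbf Q$ by increasing $Q_{u,k}$.*

*Proof:* Given in Appendix C. ∎

The remaining case, $k>k^\dagger$ with a zero threshold, is left undecided in [3, Remark 3]. There, the first request of user $k$ can raise the power, and the conclusion can fail.

**Proposition 1 (Necessity of the Restriction).** *There is a nonuniform instance with $M=K=2$, together with $u$, $k$ and $\mathbf Q$, such that $k>k^\dagger$ and $s_{u,k}(\mathbf Q_{-u,-k})=0$, but $u\notin\mathcal U(\mathbf Q)$.*

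*Proof:* Given in Appendix D. ∎

## VI. Extension to Suboptimal Policy and Markov-Modulated Arrivals

Two variants of (2) appear in [3]. The first defines a suboptimal policy. Fix a probability distribution $(\pi_v)$ on $\mathcal M$ that does not depend on the state, and let $V$ solve
$$\theta+V(\mathbf Q)=\sum_{v}\pi_vJ(\mathbf Q,v), \tag{6}$$
with $J$ as in (3). The suboptimal policy minimizes $J(\mathbf Q,\cdot)$.

In the second, the arrivals form a finite-state Markov chain that is unaffected by the counters and actions. With $\mathbf A'$ denoting the next arrival state, the equation is
$$\theta+V(\mathbf Q,\mathbf A)=\min_u\Big\{g(\mathbf Q,u)+\mathbb E\big[V(F(\mathbf Q,u,\mathbf A),\mathbf A')\mid\mathbf A\big]\Big\}. \tag{7}$$
For fixed $\mathbf A$, let $J(\mathbf Q,u)$ be the expression in braces.

**Theorem 3 (Structure in the Two Variants; [3, Theorems 4 and 5]).** *Take any solution of (6), or any solution of (7) together with a fixed $\mathbf A$. Then the conclusions of Theorems 1 and 2 hold with $\mathcal U(\mathbf Q)=\arg\min_uJ(\mathbf Q,u)$.*

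*Proof:* Given in Appendix E. ∎

## VII. Conclusion

With finite request counters, the switch and partial switch structures of [3] follow directly from the Bellman equation. The proof uses three features of the model: the dynamics preserve the componentwise order, the cost increases strictly in that order, and serving a content erases its backlog. The two channel cases differ only in whether an added request can change the power.

## Appendix A: Proof of Lemma 1

We use the following standard facts on Markov decision processes with finitely many states and actions [12, Sections 8.4 and 9.1]. If the optimal average cost over history-dependent randomized policies is the same for all initial states, then (2) has a solution. For any solution, $\theta$ is the optimal average cost, and every stationary policy that selects minimizers attains it.

To check the hypothesis, start two systems at arbitrary states $\mathbf X$ and $\mathbf Y$, and give them the same arrivals. The second follows any policy. The first serves $1,\dots,M$ in the first $M$ slots and afterwards copies the actions of the second. This can be realized as a history-dependent randomized policy, by sampling any arrivals hidden by overflow from their conditional law.

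A counter that almost surely receives no arrivals is zero in the first system after slot $M$. Any other counter agrees in the two systems forever once its arrivals after slot $M$ add up to its capacity. Indeed, by then it has either been reset in both systems simultaneously or is full in both.

So, after an almost surely finite time, the first state is always at most the second, and by (P1) so is its cost. Costs are bounded, so the optimal average cost from $\mathbf X$ is at most that from $\mathbf Y$. Exchanging $\mathbf X$ and $\mathbf Y$ gives equality. ∎

## Appendix B: Proof of Lemma 2

Since $\mathcal Q$ is finite, we may set
$$\delta=\min\{V(\mathbf Y)-V(\mathbf X):\ \mathbf X\le\mathbf Y\}.$$
By (3) and (P1), for all $\mathbf X\le\mathbf Y$ and all $v$,
$$J(\mathbf Y,v)-J(\mathbf X,v)\ \ge\ d(\mathbf Y)-d(\mathbf X)+\delta. \tag{8}$$
Take a pair $\mathbf X^*\le\mathbf Y^*$ attaining $\delta$, and take $v\in\mathcal U(\mathbf Y^*)$. By (2) and (8),
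$$\delta=V(\mathbf Y^*)-V(\mathbf X^*)\ \ge\ J(\mathbf Y^*,v)-J(\mathbf X^*,v)\ \ge\ d(\mathbf Y^*)-d(\mathbf X^*)+\delta. \tag{9}$$
Thus $d(\mathbf Y^*)\le d(\mathbf X^*)$, which forces $\mathbf X^*=\mathbf Y^*$. Hence $\delta=0$, and (8) is (4).

Under the additional hypotheses, action $u$ has the same service cost at $\mathbf X$ and $\mathbf Y$ and, by (P2), the same next state. So (4) is an equality for $v=u$. Subtracting this equality from (4) gives
$$J(\mathbf Y,v)-J(\mathbf Y,u)\ \ge\ J(\mathbf X,v)-J(\mathbf X,u)\qquad\text{for all }v. \tag{10}$$
If $u\in\mathcal U(\mathbf X)$, the right side is nonnegative for all $v$ and positive for $v\notin\mathcal U(\mathbf X)$. This is (5). ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

Suppose that the counter in question, $Q_u$ or $Q_{u,k}$, is at least its threshold. Let $\mathbf X$ be $\mathbf Q$ with that counter lowered to the threshold, so that $u\in\mathcal U(\mathbf X)$ by definition. Serving $u$ takes the same power at $\mathbf X$ and $\mathbf Q$, namely $p(u)$ in the uniform case, $p(u,k^\dagger)$ under (a), and $p(u,k)$ under (b). By (5), $u\in\mathcal U(\mathbf Q)$. The converse in Theorem 1 is the definition of $s_u$.

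The increases in the last sentence of each theorem also leave the power for $u$ unchanged. By (5), the set of minimizers keeps $u$ and gains no element, so $u$ remains its smallest element. This proves both theorems.

For Corollary 1, apply (10) with $\mathbf X=(q_1,q_2)$, $\mathbf Y=(q_1+1,q_2)$, $u=1$ and $v=2$. It shows that $2\in\mathcal U(\mathbf Y)$ implies $2\in\mathcal U(\mathbf X)$. Hence $s_2(q_1)\le s_2(q_1+1)$. The claim for $s_1$ is symmetric. ∎

## Appendix D: Proof of Proposition 1

Let $N_{m,k}=1$ and $A_{m,k}\equiv1$ for all $m,k$. Take $w_f=w_p=1$, $f(1)=0$, $f(2)=1$, and $p(m,1)=2$, $p(m,2)=4$ for both contents. The next state is always the all-ones matrix, so $\mathcal U(\mathbf Q)=\arg\min_uc(\mathbf Q,u)$.

Fix $Q_{1,1}=Q_{2,1}=1$ and $Q_{2,2}=0$. Let $(u,k)=(1,2)$, so that $k^\dagger=1<k$. Then $c(\mathbf Q,2)=3$, while $c(\mathbf Q,1)$ equals $2$ if $Q_{1,2}=0$ and $4$ if $Q_{1,2}=1$. The threshold is therefore zero, yet content 1 is not a minimizer when $Q_{1,2}=1$. ∎

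## Appendix E: Proof of Theorem 3

Appendices B and C use (2) only in (9), to show that $\delta=0$.

For (6), replace (9) by
$$\delta=\sum_v\pi_v\big[J(\mathbf Y^*,v)-J(\mathbf X^*,v)\big]\ \ge\ d(\mathbf Y^*)-d(\mathbf X^*)+\delta .$$

For (7), define $\delta$ as the minimum of $V(\mathbf Y,\mathbf A)-V(\mathbf X,\mathbf A)$ over all $\mathbf X\le\mathbf Y$ and all $\mathbf A$. The law of $\mathbf A'$ depends only on $\mathbf A$, so (8) holds for each $\mathbf A$. Then (9) holds at a minimizing triple $(\mathbf X^*,\mathbf Y^*,\mathbf A^*)$.

In both variants $\delta=0$, and the rest of the proof is unchanged. ∎

## Appendix F: Example for Remark 2

Take the uniform case with $M=2$, $N_1=N_2=3$, and exactly one arrival per content per slot. Let $p(1)=p(2)$, $w_f=1$, $f(1)=0$ and $f(2)=1$. RVIA starts from $V_0=0$ and obtains $V_{n+1}$, up to an additive constant, by inserting $V_n$ in the right side of (2).

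From both $(1,2)$ and $(1,3)$, actions 1 and 2 lead to $(1,3)$ and $(2,1)$, respectively. From both $(2,1)$ and $(3,1)$, they lead to $(1,2)$ and $(3,1)$. Hence, for $n\ge1$,
$$V_n(1,3)=V_n(1,2)+1,\qquad V_n(3,1)=V_n(2,1)+1.$$
The difference $D_n=V_n(1,2)-V_n(2,1)$ therefore satisfies $D_1=0$ and
$$D_{n+1}=\min\{D_n+1,\,1\}-\min\{D_n,\,2\}.$$
It alternates between $0$ and $1$, so $V_n$ does not converge. ∎
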